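\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\thalb}{{\textstyle\frac12}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\RX}{\,\left]-\infty,+\infty\right]}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\hdim}{\dim_{\mathcal H}}
\newcommand{\FF}{\mathcal F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Weak subdifferentials, Minty sets\\ and Hausdorff dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
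In this paper, we ask how often the infimum that defines $r_L$--density is attained for the weak subdifferential of a nonconvex function $f$ on $\ell^2$ with insignificant downside. Equivalently, we ask how large the dense set $\ran(\partial_wf+\Id)$ has to be. We prove that it meets a generic translate of every plane in a set of Hausdorff dimension two, and that the number two is exact: for a suitable bounded function with $(1+\varepsilon)$--Lipschitz gradient, it meets \emph{every} finite dimensional affine subspace in a set of dimension at most two. For this function, the equation $x+\nabla f(x)=y$ almost surely has no solution, whatever nondegenerate Gaussian law is given to $y$.
\end{abstract}

\section{Introduction}

Our purpose is to measure the gap between approximate and exact solvability in the $r_L$--density theorem of Simons and Wang, \cite{SW}.

Throughout, $H$ is the real Hilbert space $\ell^2$, identified with its dual, and $j:=\thalb\|\cdot\|^2$. In this setting,
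$$r_L(x,x^*):=j(x)+j(x^*)+\scal{x}{x^*}=j(x+x^*).$$
A subset $A$ of $H\times H$ is \emph{$r_L$--dense} when
\begin{equation}\label{RLD}
\inf_{(s,s^*)\in A}r_L(s-y,s^*-y^*)=0\quad\hbox{for all }(y,y^*)\in H\times H.
\end{equation}
The first two notions below come from \cite[Definitions 2.1 and 3.1]{SW}.

\begin{definition}\label{WEAK}
Suppose that a multifunction $\partial_wf\colon H\rightrightarrows H$ is given for every proper lower semicontinuous $f\colon H\to\RX$. Then $\partial_w$ is a \emph{weak subdifferential} if $0\in\partial_wf(x)$ at each strict global minimizer $x$ of $f$, and $\partial_w(f+h)(x)\subseteq\partial_wf(x)+\partial h(x)$ for all $x$ and all continuous convex $h\colon H\to\RR$. A function has \emph{insignificant downside} if it dominates $-a_0\|\cdot\|^2-b_0\|\cdot\|-c_0$ for some real $a_0<\thalb$, $b_0$ and $c_0$. We call
$$M_w(f):=\ran(\partial_wf+\Id)$$
the \emph{Minty set} of $f$. If $f$ is $C^1$, we also write $M(f):=\ran(\nabla f+\Id)$. This is the Minty set for the Clarke--Rockafellar subdifferential, which is a weak subdifferential.
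\end{definition}

By \cite[Theorem 3.2]{SW}, $A:=\gra\partial_wf$ is $r_L$--dense whenever $f$ has insignificant downside. This says that $M_w(f)$ is dense, and the infimum in \eqref{RLD} is attained exactly when $y+y^*\in M_w(f)$. In finite dimensions it is always attained if $A$ is closed, \cite[Corollary 3.4]{SW}. Examples of nonattainment appear in \cite[Remark 4.6]{SW} and \cite[Example 6.2]{SURVEY}, but neither comes from a function with insignificant downside. The first is the gradient of $x\mapsto-j(x)+\thalb\sum_nx_n^2/n$, which narrowly fails that condition.

This suggests a question. \emph{If $f$ does have insignificant downside, is the infimum attained for almost all data? If not, how thin can the Minty set be?} Here is our answer, in which $\hdim$ stands for Hausdorff dimension.

\begin{theorem}\label{MAIN}
{\rm(a)} Let $\partial_w$ be a weak subdifferential, and let $f\colon H\to\RX$ be proper and lower semicontinuous, with insignificant downside. If $V$ is a two dimensional subspace of $H$ then, for a residual set of $y\in H$,
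$$\hdim\big(M_w(f)\cap(y+V)\big)=2.$$
If $V$ is one dimensional then, for a residual set of $y\in H$, $M_w(f)$ contains almost every point of $y+V$.

{\rm(b)} For every $\varepsilon>0$, there exists a $C^1$ function $f\colon H\to\RR$ such that $|f|\le\varepsilon$, $\|\nabla f\|\le\varepsilon$, $\nabla f$ is $(1+\varepsilon)$--Lipschitz and
$$\hdim\big(M(f)\cap A\big)\le2$$
for every finite dimensional affine subspace $A$ of $H$. Furthermore, $M(f)$ is null for every nondegenerate Gaussian measure on $H$.
\end{theorem}

In (b), the constant $1+\varepsilon$ cannot be replaced by $1$, and $f$ cannot be $C^2$. See Proposition~\ref{SHARP}.

Some comments on earlier work are in order. That $M_w(f)$ is residual follows from Asplund's theorem on convex functions, \cite{ASP}. Matou\v sek and Matou\v skov\'a, \cite{MM}, constructed an equivalent norm on $H$ that is Fr\'echet differentiable only on a Gaussian null set, by estimating Lebesgue measure on affine subspaces of a fixed small dimension. Duda, \cite{DUDA}, used their work to show that nearest points need not exist almost everywhere. Results of this kind exclude global minimizers. For Theorem~\ref{MAIN}(b), we have to exclude \emph{all} critical points of $f+j-\scal{\cdot}{y}$.

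As for critical points, Shkarin, \cite{SHK}, gave a polynomial on Hilbert space for which Rolle's theorem fails. Azagra and Jim\'enez-Sevilla, \cite{AJ}, approximated the norm of $H$ uniformly by Lipschitz $C^1$ functions whose gradient ranges, and even the cones that they generate, have empty interior. This is the closest result to Theorem~\ref{MAIN}(b) that we know. It gives no bound on measure or dimension.

In Section~\ref{LOWERsec}, we prove Theorem~\ref{MAIN}(a). In Section~\ref{SETsec}, we define an explicit set $N$ whose finite dimensional sections have dimension at most two. In Section~\ref{SLOWsec}, we show that the function in Minty's equation may be allowed to depend, slowly, on the right hand side. In Section~\ref{UPPERsec}, we use this freedom to construct $f$ with $M(f)\subseteq N$.

We shall use the following notation. The coordinates of $y\in H$ are $y_1,y_2,\dots$, and
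$$\pi_ny:=(y_1,\dots,y_n),\qquad\tau_l(y):=\sum_{m>l}y_m^2\qquad(n\ge1,\ l\ge0).$$
We write $|\cdot|$ for the Euclidean norm, $B(v,r)$ for a closed ball and $\mathcal H^p$ for $p$--dimensional Hausdorff measure. Derivatives are Fr\'echet derivatives.

\section{Exact Minty type results on lines and planes}\label{LOWERsec}

If $g\colon H\to\RR$ is continuous and convex, let $\FF(g)$ be the set of points at which $g$ is differentiable, and let
$$\Delta(y,h):=g(y+h)+g(y-h)-2g(y).$$
The function $\Delta(y,\cdot)$ is nonnegative, even and convex, and vanishes at $0$. We need three standard results.

\begin{fact}[See {\cite[Propositions 1.23 and 1.25]{PHELPS}}]\label{FRECHET}
$\FF(g)$ is a $G_\delta$ set, and $y\in\FF(g)$ if and only if $\Delta(y,h)=o(\|h\|)$ as $h\to0$.
\end{fact}

\begin{fact}[Proximal density, see {\cite[Chapter 1, Theorem 3.1]{CLSW}}]\label{PROX}
Let $G\colon H\to\RR$ be continuous. For a dense set of $y\in H$, there exist $s\in H$ and $K>0$ such that $G(y+h)\le G(y)+\scal{s}{h}+K\|h\|^2$ for all sufficiently small $h$.
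\end{fact}

\begin{fact}[See {\cite[Theorems 8.8 and 6.9]{MATTILA}}]\label{FROST}
Let $Z$ be a Borel subset of a Euclidean space and $p>0$.

(i) (Frostman) $\mathcal H^p(Z)>0$ if and only if some nonzero finite Borel measure $\nu$ with compact support in $Z$ satisfies $\nu(B(v,r))\le r^p$ for all $v$ and all $r>0$.

(ii) If $\mathcal H^p(Z)=0$ and $\nu$ is a finite Borel measure then, for $\nu$--almost all $v\in Z$, $\limsup_{r\downarrow0}\nu(B(v,r))/r^p=\infty$.
\end{fact}

The next lemma adapts the classical duality between differentiability and strong minima (see \cite{ASP}) to weak subdifferentials.

\begin{lemma}\label{DUAL}
Let $f$ be as in Theorem~\ref{MAIN}{\rm(a)}, and let $g$ be the Fenchel conjugate of $f+j$. Then $g$ is convex and bounded on bounded sets, hence continuous. If $y\in\FF(g)$ then $\nabla g(y)$ is a strict global minimizer of $f+j-\scal{\cdot}{y}$, and $y\in M_w(f)$.
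\end{lemma}

\begin{proof}
Since $f+j\ge(\thalb-a_0)\|\cdot\|^2-b_0\|\cdot\|-c_0$, $g$ is bounded above on bounded sets. Since $f$ is proper, $g$ dominates a continuous affine function.

Let $y\in\FF(g)$, $s:=\nabla g(y)$ and $k:=f+j-\scal{\cdot}{y}$, so that $\inf k=-g(y)$. Suppose that $k(x_m)\le\inf k+\varepsilon_m$, where $\varepsilon_m\to0$. For all $h\in H$,
$$\scal{x_m-s}{h}\le g(y+h)-g(y)-\scal{s}{h}+\varepsilon_m.$$
Take the supremum over $\|h\|=r$, divide by $r$, and let first $m\to\infty$ and then $r\downarrow0$. This gives $x_m\to s$. Thus every minimizing sequence of the lower semicontinuous function $k$ converges to $s$, and so $s$ is a strict global minimizer. From Definition~\ref{WEAK}, $0\in\partial_wk(s)\subseteq\partial_wf(s)+s-y$.
\end{proof}

\begin{theorem}\label{LOWER}
Let $g\colon H\to\RR$ be convex and bounded on bounded sets. Let $Z$ be a compact subset of a finite dimensional subspace $V$, with $\hdim Z<2$, and let $\nu$ be a finite Borel measure on $Z$. Then
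$$Y:=\{y\in H\colon\ y+v\in\FF(g)\hbox{ for $\nu$--almost all }v\}$$
is a dense $G_\delta$ subset of $H$.
\end{theorem}

\begin{proof}
Write $\FF(g)=\bigcap_mU_m$ with $U_m$ open. By Fatou's lemma, the functions $y\mapsto\nu(\{v\colon y+v\in U_m\})$ are lower semicontinuous. They are bounded by $\nu(Z)$, and $Y$ is the set on which they all equal $\nu(Z)$. So $Y$ is a $G_\delta$ set.

The function $G:=\int g(\cdot+v)\,d\nu(v)$ is continuous. From Fact~\ref{PROX}, for a dense set of $y$ there exists $K>0$ such that, for all small $h\in H$,
\begin{equation}\label{AVERAGE}
\int\Delta(y+v,h)\,d\nu(v)\le2K\|h\|^2.
\end{equation}
We prove that every such $y$ lies in $Y$. Fix $p$ with $\hdim Z<p<2$, and an orthonormal basis $e_1,\dots,e_d$ of $V$. From \eqref{AVERAGE},
$$\int\sum_{m\ge1}\sum_{i=1}^d2^{mp}\Delta(y+v,2^{-m}e_i)\,d\nu(v)<\infty.$$
The convex hull of the points $\pm2^{-m}e_i$ contains $V\cap B(0,2^{-m}/\sqrt d)$. Thus, using Fact~\ref{FROST}(ii) as well, $\nu$--almost every $v$ satisfies
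\begin{equation}\label{GOODV}
\sup_{u\in V,\ \|u\|\le r}\Delta(y+v,u)=o(r^p)\quad\hbox{and}\quad\limsup_{r\downarrow0}\frac{\nu(B(v,r))}{r^p}=\infty.
\end{equation}
Fix such a $v$, and let $x:=y+v$. Adding the two inequalities $g(x\pm h/2)\le\thalb g(x+u\pm h)+\thalb g(x-u)$ gives
$$\Delta(x,h/2)\le\thalb\Delta(x+u,h)+\Delta(x,u).$$
We average this over the points $v+u\in B(v,r)$, with respect to $\nu$. From \eqref{AVERAGE} and \eqref{GOODV}, as $r\downarrow0$,
$$r^{-p}\sup_{\|h\|\le r^p}\Delta(x,h/2)\le\frac{Kr^p}{\nu(B(v,r))}+o(1).$$
The right hand side has lower limit $0$. Since $t^{-1}\sup_{\|h\|\le t}\Delta(x,h)$ is a nondecreasing function of $t$, it tends to $0$ as $t\downarrow0$. Fact~\ref{FRECHET} now gives $x\in\FF(g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MAIN}{\rm(a)}]
Let $g$ be as in Lemma~\ref{DUAL}, so that $\FF(g)\subseteq M_w(f)$. If $V$ is a line, apply Theorem~\ref{LOWER} to Lebesgue measure on each $V\cap B(0,m)$, and intersect the resulting sets $Y$.

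If $V$ is a plane, choose compact sets $Z_m\subseteq V$ with $2-1/m<\hdim Z_m<2$. Let $\nu_m$ be the measure on $Z_m$ given by Fact~\ref{FROST}(i) with $p=2-1/m$. For a residual set of $y$, the Borel set $(\FF(g)-y)\cap V$ has full $\nu_m$--measure for every $m$. It then contains a compact set of positive $\nu_m$--measure, and Fact~\ref{FROST}(i) shows that its dimension is at least $2-1/m$.
\end{proof}

We end this section with two standard observations, which explain the regularity in Theorem~\ref{MAIN}(b).

\begin{proposition}\label{SHARP}
Let $f\colon H\to\RR$ be $C^1$ and have insignificant downside. If $\nabla f$ is $1$--Lipschitz then $M(f)=H$. If $f$ is $C^2$ then $M(f)$ contains a dense open set.
\end{proposition}

\begin{proof}
Let $F:=f+j$. In the first case, $F-\scal{\cdot}{y}$ is convex, continuous and coercive for every $y$, and so it attains its minimum.

In the second case, let $y,s,K$ be as in Fact~\ref{PROX} with $G=g:=F^*$. Then $y\in\FF(g)$ and $s=\nabla g(y)$, so Lemma~\ref{DUAL} gives $F(s)=\scal{s}{y}-g(y)$ and $\nabla F(s)=y$. For small $h$,
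$$F(s+2Kh)\ge\scal{s+2Kh}{y+h}-g(y+h)\ge F(s)+\scal{2Kh}{y}+K\|h\|^2.$$
Thus the Hessian of $F$ at $s$ is at least $\Id/(2K)$. By the inverse function theorem, $y$ is an interior point of $M(f)$, and such points $y$ are dense.
\end{proof}

\section{A set with sections of dimension at most two}\label{SETsec}

From now on, $C$ denotes an absolute constant, which may change from one occurrence to the next. For $k\ge1$, let
$$\lambda_k:=\exp(-k^{1/3})\quad\hbox{and}\quad\gamma_k:=\lambda_k-\lambda_{k+1}.$$
Since $\gamma_k/\lambda_k\sim\frac13k^{-2/3}$,
\begin{equation}\label{GAPS}
\sum_k(\gamma_k/\lambda_k)^2<\infty\quad\hbox{and, for all }p>2,\quad\sup_k\lambda_k^p/\gamma_k^2<\infty.
\end{equation}
Let $\Lambda_n:=n^{-1/2}\mathbb Z^n$. Every point of $\RR^n$ is within distance $\thalb$ of $\Lambda_n$. For $l\ge0$ and $t\in\Lambda_n$, let
$$Q_{n,l,t}(y):=|\pi_ny-t|^2+\tau_l(y).$$
Each of these quadratic functions $Q$ satisfies
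\begin{equation}\label{QBOUND}
\|DQ\|\le3\sqrt Q\quad\hbox{and}\quad\|D^2Q\|\le4.
\end{equation}

There are countably many quadruples $(n,k,l,t)$ with $n,k\ge1$, $l\ge0$ and $t\in\Lambda_n$. We assign to them distinct positive integers $i(n,k,l,t)$ in such a way that
\begin{equation}\label{FRESH}
i(n,k,l,t)>l.
\end{equation}
Let $I_n$ be the set of integers assigned to the quadruples with first entry $n$. The sets $I_n$ are disjoint. (The idea of pairing each approximate location with a remote coordinate is used in \cite{MM}.)

Fix a nondecreasing $C^\infty$ function $\psi\colon\RR\to\RR$ with $\psi(s)=1$ for $s\le1$ and $\psi(s)=s$ for $s\ge2$. For $i=i(n,k,l,t)$, define
$$E_i(y):=\lambda_k\,\psi\big(Q_{n,l,t}(y/\sqrt{\lambda_k})\big)>0.$$
Since $\psi(s)\ge s/2$, \eqref{FRESH} gives
\begin{equation}\label{ELOWER}
|\pi_ny-\sqrt{\lambda_k}\,t|^2+\tau_{i-1}(y)\le2E_i(y).
\end{equation}
Since, in addition, $\psi'$ is bounded and $\psi''$ is supported in $[1,2]$, \eqref{QBOUND} gives
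\begin{equation}\label{EBOUND}
\|DE_i\|\le C\sqrt{E_i}\quad\hbox{and}\quad\|D^2E_i\|\le C.
\end{equation}

\begin{definition}\label{TAME}
We say that $y\in H$ is \emph{tame} if there exist $p>2$ and $n_0\ge1$ such that
$$\sum_{n\ge n_0}\ \sum_{i\in I_n}y_i^2E_i(y)^{-p}<\infty.$$
We write $N$ for the set of points that are not tame. As $E^{-q}\le1+E^{-p}$ when $E>0$ and $0<q<p$, it suffices to consider rational $p$. So $N$ is a Borel set.
\end{definition}

The following determinant estimate is borrowed from the theory of stochastic regression. See Lai--Wei, \cite{LW}.

\begin{lemma}\label{LOGDET}
Let $W$ be a $d$--dimensional subspace of $H$, let $R,r>0$, and let
$$m_i:=\sup\{y_i^2\colon\ y\in W,\ \|y\|\le R,\ \tau_{i-1}(y)\le r^2\}.$$
Then $\sum_{i\ge1}m_i\le2dr^2\log(1+R^2/r^2)$.
\end{lemma}

\begin{proof}
Choose $a_i\in W$ with $y_i=\scal{a_i}{y}$ for all $y\in W$, and define positive definite operators on $W$ by $T_i:=(r/R)^2\Id+\sum_{m\ge i}a_m\otimes a_m$. Then $T_1=(1+(r/R)^2)\Id$ and $T_i\to(r/R)^2\Id$. If $y$ is as in the definition of $m_i$ then $\scal{T_iy}{y}\le2r^2$. By the Cauchy--Schwarz inequality and the determinant formula for a rank one perturbation,
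$$m_i\le2r^2\scal{T_i^{-1}a_i}{a_i}=2r^2\Big(1-\frac{\det T_{i+1}}{\det T_i}\Big)\le2r^2\log\frac{\det T_i}{\det T_{i+1}}.$$
Summing over $i$ gives the result.
\end{proof}

\begin{theorem}\label{SMALL}
If $A$ is a finite dimensional affine subspace of $H$ then $\hdim(N\cap A)\le2$.
\end{theorem}

\begin{proof}
Suppose not. Fact~\ref{FROST}(i) provides $s>2$ and a nonzero finite measure $\nu$, with compact support $Z\subseteq N\cap A$, such that $\nu(B(v,r))\le r^s$ for all $v\in A$ and $r>0$. Let $W$ be the linear span of $A$, $d:=\dim W$ and $Z\subseteq B(0,R)$. Choose $n_0$ such that $\|v\|\le2|\pi_nv|$ for all $v\in W$ and $n\ge n_0$, and let $I:=\bigcup_{n\ge n_0}I_n$.

For $i\in I$ and $r>0$, let $Z_i(r):=\{y\in Z\colon2E_i(y)\le r^2\}$. From \eqref{ELOWER}, this set has diameter at most $4r$, and $\tau_{i-1}\le r^2$ on it. Lemma~\ref{LOGDET} now gives
\begin{equation}\label{ONESCALE}
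\sum_{i\in I}\int_{Z_i(r)}y_i^2\,d\nu(y)\le(4r)^s\,2dr^2\log(1+R^2/r^2).
\end{equation}
Choose $p$ with $2<p<1+s/2$. On $Z$, we have
$$(2E_i)^{-p}\le1+\sum_{m\ge0}4^{(m+1)p}\,\mathbf 1_{Z_i(2^{-m})}.$$
Combining this with \eqref{ONESCALE},
$$\int\sum_{i\in I}\frac{y_i^2}{(2E_i(y))^p}\,d\nu(y)\le R^2\nu(Z)+2d\,4^{s+p}\sum_{m\ge0}2^{m(2p-s-2)}\log(1+4^mR^2),$$
which is finite. Thus $\nu$--almost every point is tame, contradicting $Z\subseteq N$.
\end{proof}

\section{Functions that depend on the right hand side}\label{SLOWsec}

If $\phi$ is a function of $(y,z)\in H\times H$, we write $\nabla_1\phi$ and $\nabla_2\phi$ for its partial gradients with respect to $y$ and $z$.

\begin{definition}
Let $\alpha,\delta>0$. A differentiable function $\phi\colon H\times H\to\RR$ is \emph{$(\alpha,\delta)$--slow} if
\begin{enumerate}
\item[(i)] $|\phi|$, $\|\nabla_1\phi\|$ and $\|\nabla_2\phi\|$ are bounded by $\delta$;
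\item[(ii)] $\nabla_1\phi$ is $\delta$--Lipschitz in each of $y$ and $z$;
\item[(iii)] $\nabla_2\phi$ is $\delta$--Lipschitz in $y$ and $\alpha$--Lipschitz in $z$.
\end{enumerate}
\end{definition}

The proof of the next lemma uses a generating function, as in symplectic geometry.

\begin{lemma}\label{DIAGONAL}
Let $\phi$ be $(\alpha,\delta)$--slow, with $\alpha\le2$ and $\delta\le1/18$. Then there exists a $C^1$ function $f\colon H\to\RR$ such that $|f|\le2\delta$, $\|\nabla f\|\le2\delta$, $\nabla f$ is $(\alpha+64\delta)$--Lipschitz and
\begin{equation}\label{RANGE}
M(f)=\{y\in H\colon\ z+\nabla_2\phi(y,z)=y\hbox{ for some }z\in H\}.
\end{equation}
\end{lemma}

\begin{proof}
Give $H\times H$ the norm $\|(y,z)\|_0:=\|y\|+8\|z\|$ and, for $x\in H$, let
$$T_x(y,z):=\big(z+\nabla_2\phi(y,z),\ x+\nabla_1\phi(y,z)\big).$$
Then
\begin{align*}
\|T_x(y,z)-T_{x'}(y',z')\|_0&\le9\delta\|y-y'\|+(3+8\delta)\|z-z'\|+8\|x-x'\|\\
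&\le\thalb\|(y,z)-(y',z')\|_0+8\|x-x'\|.
\end{align*}
So $T_x$ has a unique fixed point $(y(x),z(x))$, which is a $16$--Lipschitz function of $x$ for the norm $\|\cdot\|_0$. Let
$$\Phi(x,y,z):=\scal{x-z}{y}+j(z)+\phi(y,z),\qquad f(x):=\Phi(x,y(x),z(x))-j(x).$$
The fixed point equations say that the partial gradients of $\Phi$ in $y$ and $z$ vanish at $(x,y(x),z(x))$. Since $y(\cdot)$ and $z(\cdot)$ are Lipschitz, it follows that $f+j$ is differentiable at $x$, with gradient $y(x)$. This gives the inclusion ``$\subseteq$'' in \eqref{RANGE}. For the opposite inclusion, take $x:=z-\nabla_1\phi(y,z)$.

With $\phi$ and its gradients evaluated at $(y(x),z(x))$, we have
$$f(x)=\phi-\scal{\nabla_1\phi}{\nabla_2\phi}-j(\nabla_1\phi)\quad\hbox{and}\quad\nabla f(x)=\nabla_1\phi+\nabla_2\phi.$$
Thus $|f|\le2\delta$ and $\|\nabla f\|\le2\delta$. As functions of $x$, $\nabla_1\phi$ is $16\delta$--Lipschitz, $z=x+\nabla_1\phi$ is $(1+16\delta)$--Lipschitz, and so $\nabla_2\phi$ has Lipschitz constant at most $\alpha(1+16\delta)+16\delta\le\alpha+48\delta$. This gives the required bound for $\nabla f$.
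\end{proof}

\section{A function with a small Minty set}\label{UPPERsec}

We shall construct a slow function for which the equation in \eqref{RANGE} has no solution when $y$ is tame. As in Shkarin's example, \cite{SHK}, the equation will be linear apart from one scalar, $\mu$, which depends on the size of the solution. If $\mu\le0$, tameness will make the solution too small to produce that value of $\mu$. If $\mu>0$ then $\mu$ will be close to some $\lambda_k$, and a forcing term will make the solution too large.

Let $u=(u_i)_{i\in I}$ be a countable family of real $C^2$ functions on a Hilbert space. We form $Du(x)h$ and $D^2u(x)(h,h')$ coordinatewise and measure them in $\ell^2(I)$. We write $\|Du(x)\|$ and $\|D^2u(x)\|$ for the suprema of these norms over unit vectors $h,h'$. Suppose that $\|u\|$, $\|Du\|$ and $\|D^2u\|$ are bounded on bounded sets. Then Taylor's formula and Minkowski's integral inequality show that $u$ is differentiable as a map into $\ell^2(I)$, with derivative $Du$, and that
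\begin{equation}\label{TAYLOR}
\|Du(x+h')h-Du(x)h\|\le\sup_{0\le s\le1}\|D^2u(x+sh')(h,h')\|.
\end{equation}

The forcing term comes from the next lemma. In combination with \eqref{FRESH}, it is a localized version of Kakutani's shift, \cite{KAK}.

\begin{lemma}\label{ETA}
Let $n\ge1$. There exist $K_n>0$ and a family $\eta=(\eta_{l,t})_{l\ge0,\,t\in\Lambda_n}$ of $C^\infty$ functions on $H$ such that $\eta_{l,t}(y)=0$ whenever $Q_{n,l,t}(y)\ge1$ and, for all $y\in H$,
$$\|\eta(y)\|^2\ge1/5\quad\hbox{and}\quad\|\eta(y)\|,\ \|D\eta(y)\|,\ \|D^2\eta(y)\|\le K_n.$$
\end{lemma}

\begin{proof}
Fix a $C^\infty$ function $\omega\colon\RR\to[0,1]$ with $\omega(s)=1$ for $s\le\thalb$ and $\omega(s)=0$ for $s\ge1$. Let $\sigma_0(y):=1$, let $\sigma_l(y):=y_l/\sqrt{1+y_l^2}$ for $l\ge1$, and let
$$\eta_{l,t}(y):=\sigma_l(y)\,\omega\big(Q_{n,l,t}(y)\big).$$

Given $y$, choose $t\in\Lambda_n$ with $|\pi_ny-t|\le\thalb$, and let $l_0$ be the least $l\ge0$ with $\tau_l(y)\le1/4$. Then $\eta_{l,t}(y)=\sigma_l(y)$ for all $l\ge l_0$. If $l_0=0$ then $\|\eta(y)\|\ge1$. Otherwise $T:=\tau_{l_0-1}(y)>1/4$, and
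$$\|\eta(y)\|^2\ge\sum_{l\ge l_0}\frac{y_l^2}{1+y_l^2}\ge\frac{T}{1+T}>\frac15.$$

From \eqref{QBOUND}, $\omega\circ Q_{n,l,t}$ and its first two derivatives are bounded by $C$. So, for unit vectors $h,h'$ (with $h_0=h_0':=0$), the three numbers $|\eta_{l,t}(y)|$, $|D\eta_{l,t}(y)h|$ and $|D^2\eta_{l,t}(y)(h,h')|$ are at most
$$C\big(|\sigma_l(y)|+|h_l|+|h'_l|\big).$$
They vanish unless $|\pi_ny-t|<1$ and $l\ge l_1$, where $l_1$ is the least $l\ge0$ with $\tau_l(y)<1$. There are at most $(2\sqrt n+1)^n$ such $t$, and $\sum_{l\ge l_1}\sigma_l(y)^2\le1+\tau_{l_1}(y)\le2$. The upper bounds follow by squaring and summing.
\end{proof}

For $y\in H$, write $I_{n,k}(y):=\{i\in I_n\colon E_i(y)=\lambda_k\}$.

\begin{theorem}\label{BLOCK}
Let $n\ge1$, $1<\alpha\le2$ and $\delta>0$. There exists an $(\alpha,\delta)$--slow function $\phi$, depending on $z$ only through $(z_i)_{i\in I_n}$, with the following property. If
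\begin{equation}\label{HYP}
\sum_{i\in I_n}\frac{y_i^2}{E_i(y)^2}\le\frac14\quad\hbox{and, for all }k\ge1,\quad\sum_{i\in I_{n,k}(y)}y_i^2\le\gamma_k^2,
\end{equation}
then there is no $z\in H$ such that
\begin{equation}\label{EQN}
z_i+\big(\nabla_2\phi(y,z)\big)_i=y_i\quad\hbox{for all }i\in I_n.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the definition of $\phi$.} Let $0<b\le\thalb$; we fix $b$ in terms of $\delta$ at the end of Step 2. Let $\eta$ and $K_n$ be as in Lemma~\ref{ETA}. Using \eqref{GAPS}, choose $k_0$, and then $\rho$, such that
$$18K_n\Big(\sum_{k\ge k_0}(\gamma_k/\lambda_k)^2\Big)^{1/2}\le b,\qquad0<\rho\le b,\qquad\rho^2\le\lambda_{k_0}.$$
For $i=i(n,k,l,t)$, let $\beta_i(y):=18\gamma_k\,\eta_{l,t}(y/\sqrt{\lambda_k})$ if $k\ge k_0$, and $\beta_i:=0$ otherwise. Since $\lambda_k<1$, the family $\beta=(\beta_i)_{i\in I_n}$ satisfies
\begin{equation}\label{BETA1}
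\|\beta\|,\ \|D\beta\|,\ \|D^2\beta\|\le b.
\end{equation}
If $\beta_i(y)\ne0$ then $Q_{n,l,t}(y/\sqrt{\lambda_k})<1$, and so $E_i(y)=\lambda_k$. As $18^2/5>64$, it follows that, for all $y\in H$ and $k\ge k_0$,
\begin{equation}\label{BETA2}
\sum_{i\in I_n}\frac{\beta_i(y)^2}{E_i(y)^2}\le\frac14\quad\hbox{and}\quad\sum_{i\in I_{n,k}(y)}\beta_i(y)^2\ge64\gamma_k^2.
\end{equation}
For $i\in I_n$, let
$$c_i(y):=\frac{\rho^2}{\rho^2+E_i(y)}\in\,]0,1[\quad\hbox{and}\quad u_i(y,z):=c_i(y)\big(z_i+\beta_i(y)\big).$$
Finally, let $\vartheta(s):=\max\{0,\min\{s,2\rho^2-s\}\}$, let $\Theta(v):=\int_0^{\|v\|}\vartheta(s)\,ds$ for $v\in\ell^2(I_n)$, and define
$$\phi(y,z):=-\alpha\,\Theta\big(u(y,z)\big).$$

\emph{Step 2: $\phi$ is slow.} We have $\nabla\Theta(0)=0$, and $\nabla\Theta(v)=\vartheta(\|v\|)v/\|v\|$ otherwise. So $0\le\Theta\le\rho^4$ and $\|\nabla\Theta\|\le\rho^2$. Also, $\nabla\Theta$ is $1$--Lipschitz because, for unit vectors $e,e'$ and $s,s'\ge0$,
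\begin{align*}
\|\vartheta(s)e-\vartheta(s')e'\|^2&=(\vartheta(s)-\vartheta(s'))^2+\vartheta(s)\vartheta(s')\|e-e'\|^2\\
&\le(s-s')^2+ss'\|e-e'\|^2=\|se-s'e'\|^2.
\end{align*}
From \eqref{EBOUND}, $\|Dc_i\|\le Cc_i/\rho$ and $\|D^2c_i\|\le Cc_i/\rho^2$. Write $D_1$ and $D_2$ for differentiation in $y$ and $z$. Then \eqref{BETA1} and the product rule give $\|u\|\le\|z\|+b$ and
\begin{gather*}
\|D_1u\|\le C\|u\|/\rho+b,\qquad\|D_2u\|\le1,\\
\|D_1D_1u\|\le C\|u\|/\rho^2+Cb/\rho+b,\qquad\|D_1D_2u\|\le C/\rho,\qquad D_2D_2u=0.
\end{gather*}
Thus $u$ is differentiable, with locally Lipschitz derivative. On the open set $\Omega:=\{\|u\|<3\rho^2\}$, we obtain
\begin{equation}\label{ONOMEGA}
\|D_1u\|\le Cb,\qquad\rho^2\|D_1D_1u\|\le Cb,\qquad\rho^2\|D_1D_2u\|\le Cb.
\end{equation}
For $\xi,h\in H\times H$,
$$D\phi(\xi)h=-\alpha\scal{\nabla\Theta(u(\xi))}{Du(\xi)h}.$$
This is a locally Lipschitz function of $\xi$, and it vanishes near every point outside $\Omega$. In particular, $|\phi|$, $\|\nabla_1\phi\|$ and $\|\nabla_2\phi\|$ are at most $Cb$. From \eqref{TAYLOR}, its derivative along any line with direction $h'$ is bounded almost everywhere by
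$$\alpha\sup_\Omega\big(\|Du\,h\|\,\|Du\,h'\|\big)+\alpha\rho^2\sup_\Omega\|D^2u(h,h')\|.$$
Let each of $h,h'$ be a unit vector in one of the two factors of $H\times H$. If both lie in the $z$ factor, this bound is at most $\alpha$. In the other three cases, it is at most $Cb$ by \eqref{ONOMEGA}. Integrating along segments, we see that $\phi$ is $(\alpha,Cb)$--slow. Since $C$ is absolute, we can take $b$ with $Cb\le\delta$.

\emph{Step 3: there is no solution.} Suppose that \eqref{HYP} and \eqref{EQN} both hold, and evaluate everything at $(y,z)$. Let $\kappa:=\alpha\vartheta(\|u\|)/\|u\|$, with $\kappa:=\alpha$ if $u=0$. Then $0\le\kappa\le2$,
\begin{equation}\label{KAPPA}
\|u\|\le\rho^2\ \Longrightarrow\ \kappa=\alpha,\qquad\hbox{and}\qquad\|u\|\ge2\rho^2\ \Longrightarrow\ \kappa=0.
\end{equation}
Since $(\nabla_2\phi)_i=-\kappa c_iu_i$, \eqref{EQN} says that $(1/c_i-\kappa c_i)u_i=y_i+\beta_i$. Let $\mu:=\rho^2(\sqrt\kappa-1)$, so that $1/c_i-\sqrt\kappa=(E_i-\mu)/\rho^2$. Then, for all $i\in I_n$,
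\begin{equation}\label{LINEAR}
(1+\sqrt\kappa\,c_i)(E_i-\mu)\,u_i=\rho^2(y_i+\beta_i),\qquad\hbox{where }1\le1+\sqrt\kappa\,c_i\le3.
\end{equation}

Suppose first that $\mu\le0$. From \eqref{LINEAR}, $|u_i|\le\rho^2|y_i+\beta_i|/E_i$. The first inequalities in \eqref{HYP} and \eqref{BETA2} give $\|u\|\le\rho^2$. By \eqref{KAPPA}, $\kappa=\alpha>1$, and so $\mu>0$, a contradiction.

Suppose now that $\mu>0$. Then $\kappa>0$, and \eqref{KAPPA} gives $\|u\|<2\rho^2$. Since $\mu<\rho^2\le\lambda_{k_0}$, there exists $k\ge k_0$ with $\lambda_{k+1}<\mu\le\lambda_k$. For $i\in I_{n,k}(y)$ we have $|E_i-\mu|\le\gamma_k$. Thus, from \eqref{LINEAR},
$$\Big(\sum_{i\in I_{n,k}(y)}(y_i+\beta_i)^2\Big)^{1/2}\le3\gamma_k\|u\|/\rho^2\le6\gamma_k.$$
By the second inequalities in \eqref{HYP} and \eqref{BETA2}, the left hand side is at least $8\gamma_k-\gamma_k=7\gamma_k$. This contradiction completes the proof.
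\end{proof}

\begin{proof}[Proof of Theorem~\ref{MAIN}{\rm(b)}]
We may suppose that $\varepsilon\le1$. Let $\alpha:=1+\varepsilon/2$ and $\delta:=\varepsilon/128$. For each $n\ge1$, let $\phi_n$ be the $(\alpha,2^{-n}\delta)$--slow function provided by Theorem~\ref{BLOCK}, and let $\phi:=\sum_n\phi_n$. This series and the series of gradients converge uniformly. Now $\nabla_2\phi_n$ takes its values in $\ell^2(I_n)$ and depends on $z$ only through $(z_i)_{i\in I_n}$. Since the sets $I_n$ are disjoint,
$$\|\nabla_2\phi(y,z)-\nabla_2\phi(y,z')\|^2\le\sum_n\alpha^2\sum_{i\in I_n}(z_i-z_i')^2\le\alpha^2\|z-z'\|^2.$$
Adding up the other estimates, we see that $\phi$ is $(\alpha,\delta)$--slow. Let $f$ be given by Lemma~\ref{DIAGONAL}. Then $|f|\le\varepsilon$, $\|\nabla f\|\le\varepsilon$ and $\nabla f$ is $(1+\varepsilon)$--Lipschitz.

Let $y$ be tame. For some $p>2$, $S_n:=\sum_{i\in I_n}y_i^2E_i(y)^{-p}\to0$ as $n\to\infty$. We have
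$$\sum_{i\in I_n}\frac{y_i^2}{E_i(y)^2}\le\sum_{i\in I_n}y_i^2+S_n\to0\quad\hbox{and}\quad\sum_{i\in I_{n,k}(y)}y_i^2\le\lambda_k^pS_n.$$
Thus, from \eqref{GAPS}, \eqref{HYP} holds for all large $n$. The coordinates of $\nabla_2\phi$ in $I_n$ are those of $\nabla_2\phi_n$, so Theorem~\ref{BLOCK} and \eqref{RANGE} imply that $y\notin M(f)$. Consequently $M(f)\subseteq N$, and the dimension estimate follows from Theorem~\ref{SMALL}.

Finally, let $Y$ be a nondegenerate Gaussian vector in $H$. Let $V$ be spanned by three orthonormal eigenvectors of its covariance operator, and let $Y_1$ and $Y_0$ be the projections of $Y$ onto $V$ and $V^\perp$. These are independent, and $Y_1$ has a density on $V$. From Theorem~\ref{SMALL}, the Borel set $N$ is Lebesgue null in every translate of $V$. By Fubini's theorem, $Y=Y_0+Y_1\notin N$ almost surely.
\end{proof}

The same critical dimension governs the differentiability of convex functions, the problem studied in \cite{MM}.

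\begin{corollary}
For every $\varepsilon>0$, there exists a convex function $g\colon H\to\RR$ such that $|g-j|\le\varepsilon$ and $\hdim(\FF(g)\cap A)\le2$ for every finite dimensional affine subspace $A$. No convex function that is bounded on bounded sets satisfies this estimate with a number smaller than $2$.
\end{corollary}

\begin{proof}
Take $g:=(f+j)^*$, with $f$ as in Theorem~\ref{MAIN}(b). Then $|g-j|\le\varepsilon$, and Lemma~\ref{DUAL} gives $\FF(g)\subseteq M(f)$. The second assertion follows from Theorem~\ref{LOWER}, exactly as in the proof of Theorem~\ref{MAIN}(a).
\end{proof}

\begin{remark}
By Theorem~\ref{MAIN}, the Minty set of a function with insignificant downside has full measure on many lines, but it can be Lebesgue null in every three dimensional affine subspace. We do not know whether it can have area zero in every plane.
\end{remark}

\begin{thebibliography}{99}

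\bibitem{ASP} E. Asplund, Fr\'echet differentiability of convex functions, \emph{Acta Math.} 121 (1968), 31--47.

\bibitem{AJ} D. Azagra and M. Jim\'enez-Sevilla, On the size of the sets of gradients of bump functions and starlike bodies on the Hilbert space, \emph{Bull. Soc. Math. France} 130 (2002), 337--347.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{DUDA} J. Duda, On the size of the set of points where the metric projection exists, \emph{Israel J. Math.} 140 (2004), 271--283.

\bibitem{KAK} S. Kakutani, Topological properties of the unit sphere of a Hilbert space, \emph{Proc. Imp. Acad. Tokyo} 19 (1943), 269--271.

\bibitem{LW} T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, \emph{Ann. Statist.} 10 (1982), 154--166.

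\bibitem{MM} J. Matou\v sek and E. Matou\v skov\'a, A highly non-smooth norm on Hilbert space, \emph{Israel J. Math.} 112 (1999), 1--27.

\bibitem{MATTILA} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{PHELPS} R. R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, second edition, Lecture Notes in Mathematics 1364, Springer, 1993.

\bibitem{SHK} S. A. Shkarin, On Rolle's theorem in infinite-dimensional Banach spaces, \emph{Math. Notes} 51 (1992), 311--317.

\bibitem{SURVEY} S. Simons, Quasidensity: a survey and some examples, arXiv:1711.06165.

\bibitem{SW} S. Simons and X. Wang, Weak subdifferentials, $r_L$--density and maximal monotonicity, arXiv:1412.4386 (whose numbering we use). Published as: Ubiquitous subdifferentials, $r_L$--density and maximal monotonicity, \emph{Set-Valued Var. Anal.} 23 (2015), 631--642.

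\end{thebibliography}

\end{document}
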